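# Limits Of The Catalytic Role Of Noise: The Critical Word Length For Compositionality In One-To-One Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuciński, Korbak, Kołodziej and Miłoś proved that, when each feature of an object fits into one symbol, the best one-to-one languages for a noisy channel are the compositional ones. In this paper, we determine how far this extends to features that need a word of $m$ symbols. We consider uniformly distributed features, an alphabet of size $d\ge 2$, no spare messages, and noise level $\epsilon\le 1/3$. The loss is either the number of wrong features or, when there are two features, any strictly increasing function of this number. We show that the critical word length is $d/\epsilon$, up to absolute constants. For $m\le cd/\epsilon$, the optimal languages are exactly the compositional ones. For $m\ge Cd/\epsilon$, we construct a language that beats all of them. The first result rests on an exact isoperimetric inequality: in that range, subcubes are the unique most noise-stable sets of density $d^{-m}$, in every dimension.

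## 1 Introduction

In a signaling game, a sender describes an object and a receiver tries to recover its features. Kuciński et al. (2021, Theorem 2) showed that channel noise can force the best description to be compositional. If the loss grows with the number of wrong features, a one-to-one language is optimal precisely when each position of the message encodes one feature. Their theorem requires the alphabet to be as large as the range of a feature, and they list this among its restrictions. They also point out that more general settings might favor error-correcting protocols, and ask for the general conditions under which compositionality emerges.

In this paper, we study features that have more values than there are symbols, so that each value is spelled by a word of $m$ symbols. We keep the channel and the one-to-one assumption. Every string is the name of some object, so no error can be detected or corrected. The only freedom lies in how the damage is distributed among the features.

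We first prove a lower bound on the loss. If $\epsilon\le1/3$ and $m\epsilon\le cd$, no language transmits any feature more reliably than a dedicated word does, and only compositional languages attain this bound for all features. This extends the theorem of Kuciński et al. to words, for uniformly distributed objects and for the losses described in the abstract.

We then show that this range is best possible up to a constant factor. If $\epsilon\le 1/3$ and $m\epsilon\ge Cd$, one non-compositional language has a smaller loss than every compositional one, simultaneously for all strictly increasing penalties. Thus noise can work against compositionality even where error correction is impossible.

## 2 Related work

Nowak and Krakauer (1999) proposed noise as a reason for building words out of sounds. Chaabouni et al. (2020) varied message length and alphabet size in experiments with neural agents. The closest result to ours is that of Kuciński et al. (2021), which treats $m=1$.

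The probability that a single feature survives the channel is studied in information theory as extraction of common randomness. There, a word corresponds to the *trivial protocol*, which outputs the first $m$ symbols. Bogdanov and Mossel (2011) beat this protocol for binary strings and long outputs. Chan et al. (2014) showed that, at fixed noise, it is optimal up to a factor $(1+\delta(d))^m$, where $\delta(d)\to0$. We prove that it is exactly optimal up to length of order $d/\epsilon$, and that it fails beyond that order.

Exact results on noise stability are scarce. The limit $\epsilon\to0$ in a fixed dimension is the edge-isoperimetric problem, solved by Harper (1964) and Lindsey (1964). For $d=2$, Yu and Tan (2021) proved that subcubes are optimal at density $1/4$. Fang and Huang (2026) settled the high-noise limit at density $1/8$. For exponentially small sets, the optimal exponential rates are known (Ordentlich et al., 2020; Kirshner and Samorodnitsky, 2021; Yu et al., 2024), but rates do not decide exact optimality. Keevash et al. (2021) proved small-set expansion over large alphabets for sets that are far from subcubes. Our threshold resembles the one for intersecting codes (Frankl and Füredi, 1980; Ahlswede and Khachatrian, 1998), where subcubes are optimal until the codimension reaches the alphabet size.

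We borrow several tools. Induction over slices is the classical approach to edge isoperimetry. The sharp hypercontractive inequality is due to Bonami (1970), Oleszkiewicz (2003) and Wolff (2007). Appendix B.3 uses the argument behind the level-one inequality (Talagrand, 1996), and its last step is in the spirit of Bourgain (2002). Our construction uses random translates, as do Bogdanov and Mossel (2011) and Chan et al. (2014), and resolves overlaps by the min-wise rule of Broder (1997).

## 3 Noisy channel and words

Section 3.1 describes the model. The lower bound is stated in Section 3.2 and the construction in Section 3.3. Section 3.4 concerns noise above $1/3$. All proofs are in the appendices.

### 3.1 Language and compositionality

Let $\mathcal A$ be an alphabet of size $d\ge2$. An object is a vector $f\in\mathcal F=\mathcal F_1\times\dots\times\mathcal F_K$, where $K\ge2$ and $|\mathcal F_i|=d^m$ for an integer $m\ge1$. A *language* is a bijection $\ell:\mathcal F\to\mathcal A^{mK}$.

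We call $\ell$ *compositional* if the positions can be split into blocks $B_1,\dots,B_K$ of size $m$ such that the restriction of $\ell(f)$ to $B_i$ depends only on $f_i$. This restriction is the word for $f_i$. For example, with $d=m=2$, the first two bits could name one of four colors and the last two bits one of four shapes.

The channel acts on the symbols independently. It keeps a symbol with probability $1-\epsilon$, and otherwise outputs one of the other $d-1$ symbols uniformly at random. The receiver applies $\ell^{-1}$ to the output and obtains $f'$. For $f$ uniform on $\mathcal F$, define

$$J(\ell)=\mathbb E\,[H(\rho(f,f'))],\qquad \mathrm{acc}_i(\ell)=\mathbb P(f_i'=f_i),$$

where $\rho$ is the Hamming distance and $H$ is strictly increasing. All compositional languages have the same loss, and they satisfy $\mathrm{acc}_i=(1-\epsilon)^m$.

### 3.2 Compositionality for short words

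**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume that $0<\epsilon\le1/3$ and $m\epsilon\le cd$. Then every language satisfies*
$$\mathrm{acc}_i(\ell)\le(1-\epsilon)^m,\qquad i=1,\dots,K,$$
*with equality for all $i$ if and only if $\ell$ is compositional. Consequently, if $H$ is affine or $K=2$, then $\ell$ minimizes $J$ if and only if it is compositional.*

Informally, noise selects words as long as the expected number of errors in a word is small compared with the alphabet size. The condition does not involve the number of features.

Theorem 1 follows from a statement about sets. Let $X$ have the uniform distribution $\mu$ on $\mathcal A^n$, and let $Y$ be the channel output for $X$. For nonempty $A\subseteq\mathcal A^n$, put
$$\mathrm{stab}(A)=\mathbb P(Y\in A\mid X\in A).$$
A *subcube* is a set obtained by fixing the symbols at some, possibly none, of the positions.

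**Theorem 2.** *Assume that $0<\epsilon\le1/3$ and $m\epsilon\le cd$. For every $n$ and every $A\subseteq\mathcal A^n$ with $\mu(A)\ge d^{-m}$,*
$$\mathrm{stab}(A)\le(1-\epsilon)^{\log_d(1/\mu(A))},$$
*with equality if and only if $A$ is a subcube.*

This inequality is false for very small sets, so it cannot be obtained by tensorizing a one-dimensional inequality. Instead, we take a counterexample of minimal dimension and use the fact that the induction step must fail at *every* position. For large $d$, this forces every symbol to be almost constant on $A$. For fixed $d$ and small $m\epsilon$, it forces every symbol to be almost uniform on $A$. In both cases, summing over the positions gives a contradiction.

### 3.3 Failure of compositionality for long words

**Theorem 3.** *Let $C=2^{34}$. Assume that $0<\epsilon\le1/3$ and $m\epsilon\ge Cd$. For every $K\ge2$ there is a language $\ell$ whose loss is strictly smaller than that of the compositional languages, for every strictly increasing $H$. It satisfies*
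$$\mathrm{acc}_i(\ell)\ge e^{m\epsilon/(Cd)}(1-\epsilon)^m\qquad\text{for all } i\le 2\lfloor K/2\rfloor .$$
*On the other hand, no language has $\mathrm{acc}_i>e^{3m\epsilon/d}(1-\epsilon)^m$ for any $i$.*

The single parameter $m\epsilon/d$ therefore governs the problem. The best possible factor of improvement over a word is exactly $1$ when this parameter is small, and $\exp(\Theta(m\epsilon/d))$ when it is large. In particular, the ranges in Theorems 1 and 2 cannot be enlarged by more than a constant factor.

### 3.4 Stronger noise

Theorem 3 needs some upper bound on the noise, because compositionality returns when the channel is almost useless.

**Proposition 4.** *Assume that $H$ is affine or $K=2$, and that $0<\epsilon<1-1/d$. If $m=2$, or if $\epsilon$ is close enough to $1-1/d$ (depending on $d,m,K$), then the minimizers of $J$ are exactly the compositional languages.*

For these losses and fixed $m\ge 3Cd$, the optimal languages are thus compositional at low noise, non-compositional at $\epsilon=1/3$, and compositional again at very high noise.

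## 4 Limitations of the results

**Constants.** We determine only the order of the threshold. The proof gives $c=10^{-5}$ for very large alphabets and uses a limiting argument for the remaining ones. The constant $C$ is not optimized.

**Loss functions.** For $K\ge3$, we do not know whether Theorem 1 holds for every increasing $H$. Theorem 3 does not extend to the cross-entropy loss of a receiver who reports posteriors. By subadditivity of conditional entropy, compositional languages minimize that loss for every $m$.

**Size of the gain.** The improvement in Theorem 3 is multiplicative. It occurs where a word survives with probability at most $e^{-Cd}$, so it is small in absolute terms.

**Model.** We assume uniform objects, no spare messages, and decoding by $\ell^{-1}$. The results describe optimal languages and make no claim about training dynamics.

## 5 Conclusions

For one-to-one languages with uniform objects and noise at most $1/3$, we showed that compositional languages are the unique minimizers of the expected number of wrong features up to word length of order $d/\epsilon$. Beyond this order they are not optimal for any strictly increasing penalty. Equivalently, the catalytic role of noise lasts until the probability that a word arrives intact falls to $e^{-\Theta(d)}$.

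## Appendix A. Notation and hypercontractivity

We identify $\mathcal A$ with $\mathbb Z_d$. Logarithms are natural, $\mathcal H$ is the Shannon entropy, and $\bar u$ is the average of a vector $u\in\mathbb R^{\mathcal A}$. Put

$$a=1-\epsilon,\quad \eta=\frac{\epsilon d}{d-1},\quad \lambda=1-\eta,\quad \sigma=\log_d\frac1a,\quad \tau=\frac{\epsilon}{(d-1)a}.$$

The channel resamples each symbol uniformly with probability $\eta$, and
$$\mathbb P(X=x,Y=y)=d^{-n}a^n\tau^{\rho(x,y)}.$$
Except in the proof of Proposition 4, we have $\epsilon\le1/3$, and so

$$\epsilon\le\sigma\log d\le\tfrac54\epsilon,\qquad \epsilon\le\eta\le2\epsilon,\qquad 0<\lambda\le a,\qquad 1/a\le\tfrac32,\qquad\sigma<1 .$$

Let $Q(g,h)=\mathbb E[g(X)h(Y)]$ and $Q(g)=Q(g,g)$. Sets stand for their indicators, so $Q(A)=\mu(A)\,\mathrm{stab}(A)$. If $g=\sum_{S\subseteq[n]}g_S$ is the orthogonal (Efron–Stein) decomposition, then $Q(g)=\sum_S\lambda^{|S|}\|g_S\|_2^2$. In particular, $Q$ is positive definite and satisfies the Cauchy–Schwarz inequality.

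The sharp hypercontractive inequality states that, for every $n$ and every $g:\mathcal A^n\to\mathbb R$,

$$Q(g)\le\|g\|_{2/(1+\kappa)}^2 .\tag{1}$$

For $d=2$ one has $\kappa=\epsilon/a$ (Bonami, 1970). For $d\ge3$, $\kappa$ is defined by $\lambda=(D^{1-\kappa}-1)/(D-D^{-\kappa})$ with $D=d-1$ (Oleszkiewicz, 2003; Wolff, 2007; see Chan et al., 2014, Theorem 4.1). Solving this equation gives

$$(d-1)^{-\kappa}=\frac{a}{1-\epsilon/(d-1)} .\tag{2}$$

We always have $\kappa>\sigma/2$. For $d=2$ this follows from $\epsilon/a\ge\log(1/a)$. For $d\ge3$ it follows because the right-hand side of (2) is at most $\sqrt a=d^{-\sigma/2}$.

## Appendix B. Noise stability of subcubes

This appendix proves Theorem 2.

### B.1 A minimal counterexample

Slices of a set can be arbitrarily small, so we prove a bound for all densities. Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and the following continuous derivative:

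- $\psi'=\sigma$ on $(-\infty,\,m\log d]$;
- $\psi'=\sigma/2$ on $[m\log d+\epsilon^{-1/2},\,\infty)$;
- $\psi'$ is affine in between.

Let $\Phi(x)=xe^{-\psi(\log(1/x))}$ and $\Phi(0)=0$. Then $\Phi(x)\ge x^{1+\sigma}$, with equality for $x\ge d^{-m}$.

Call $A\subseteq\mathcal A^n$ *bad* if it is nonempty, is not a subcube, and satisfies $Q(A)\ge\Phi(\mu(A))$. Subcubes satisfy $Q(A)=\mu(A)^{1+\sigma}$, so it suffices to show that bad sets do not exist.

Suppose that $A$ is bad, with $n$ minimal for the given $d,m,\epsilon$. Then $n\ge1$, and

$$Q(B)\le\Phi(\mu(B))\quad\text{for all }B\subseteq\mathcal A^{n-1},\tag{3}$$

with equality only if $B$ is empty or a subcube.

Write $\alpha=\mu(A)$, $L=\log(1/\alpha)$ and $\Phi_0=\Phi(\alpha)$. We rescale $\Phi$ by setting
$$\phi(x)=\frac{\Phi(\alpha x)}{\Phi_0}=xe^{\Delta(\log x)},\qquad \Delta(t)=\psi(L)-\psi(L-t).$$
Here $\Delta(0)=0$ and $\sigma/2\le\Delta'\le\sigma$. Outside two points we also have $0\le\Delta''\le\sigma\sqrt\epsilon$. Since $\phi(d)\le d/a$, it follows that for $\theta\in[0,1]$ and $x\in[0,d]$,

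$$\phi(\theta x)\le\theta^{1+\sigma/2}\phi(x),\qquad a\,\phi(x)\le x\,(x/d)^{\sigma/2}.\tag{4}$$

Fix a position $i$. Let $A_j\subseteq\mathcal A^{n-1}$ be the slice of $A$ at $x_i=j$, and put $v_j=\mu(A_j)/\alpha$ and $p_j=v_j/d$. Thus $\bar v=1$, and $p$ is the law of $X_i$ given $X\in A$. With $j,k$ independent and uniform,

$$Q(A)=\lambda\,\mathbb E_jQ(A_j)+\eta\,\mathbb E_{j,k}Q(A_j,A_k)=\mathbb E_jQ(A_j)-\eta I_i,\tag{5}$$

where $I_i=\frac12\mathbb E_{j,k}Q(\mathbf 1_{A_j}-\mathbf 1_{A_k})$. By (3) and Cauchy–Schwarz,

$$Q(A)\le\Phi_0N(v),\qquad\text{where}\quad N(u)=\lambda\,\overline{\phi(u)}+\eta\Big(\overline{\sqrt{\phi(u)}}\Big)^2 .\tag{6}$$

In particular, $N(v)\ge1$ at every position.

**Lemma 1.** *At every position, $p$ is neither uniform nor a point mass. Moreover, $L\le(m+1)\log d+\epsilon^{-1/2}$.*

*Proof.* If $p$ is uniform, then (3) and (5) give $\Phi_0\le Q(A)\le\Phi_0-\eta I_i$. Hence the slices coincide and attain equality in (3). Then $A$ is a subcube, a contradiction.

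If $p$ is a point mass at $j$, then $A_j$ is not a subcube. Hence $Q(A)=\frac adQ(A_j)<\frac ad\Phi_0\phi(d)\le\Phi_0$, again a contradiction.

If $L$ exceeds the stated bound, then $\phi(x)=x^{1+\sigma/2}$ on $[0,d]$. Apply (1) in dimension one to $\sqrt{\phi(v)}$. Since $\kappa>\sigma/2$ and $v$ is not constant, Jensen's inequality gives
$$N(v)\le\Big(\overline{v^{(1+\sigma/2)/(1+\kappa)}}\Big)^{1+\kappa}<1,$$
which contradicts $N(v)\ge1$. ∎

### B.2 Large alphabets

Let $\delta=10^{-5}$. In this subsection we reach a contradiction when $m\epsilon\le\delta d$ and $d\ge d_0$, for a sufficiently large absolute constant $d_0$.

**Lemma 2.** *Suppose that $0\le u_j\le d(1-d^{-1/5})$ for all $j$, and that $\bar u\le1$. Then $N(u)\le\bar u$, and the inequality is strict unless $u$ is constant.*

*Proof.* First assume that all $u_j\le\sqrt d$. Let $\chi$ be the inverse function of $\sqrt\phi$. It is continuous on $[0,\infty)$, and $C^1$ and piecewise $C^2$ on $(0,\infty)$. At $z=\sqrt{\phi(e^t)}$ with $e^t\le\sqrt d$, differentiation gives

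$$\chi''(z)=\frac{2e^{-\Delta(t)}}{(1+\Delta'(t))^2}\left(1-\Delta'(t)-\frac{2\Delta''(t)}{1+\Delta'(t)}\right)\ge2\left(1-\tfrac58\epsilon-5\sigma\right)>2\lambda .$$

The last step uses $\sigma\le5\epsilon/(4\log d)$ and $d\ge d_0$. Thus $\chi(z)-\lambda z^2$ is strictly convex on the relevant interval. For $z_j=\sqrt{\phi(u_j)}$, Jensen's inequality yields

$$\bar u-\lambda\,\overline{z^2}\ge\chi(\bar z)-\lambda\bar z^2,$$

strictly unless $u$ is constant. In particular, $\chi(\bar z)\le\bar u\le1$. Since $\phi(x)\le x$ on $[0,1]$, we get $\bar z^2=\phi(\chi(\bar z))\le\chi(\bar z)\le1$. Therefore $\bar u\ge\lambda\overline{z^2}+\eta\bar z^2=N(u)$.

Otherwise, write $u=u'+u''$, where $u''$ keeps the entries larger than $\sqrt d$ and $u'$ keeps the others. Let $t=\overline{u''}>0$. By (4),

$$\lambda\,\overline{\phi(u'')}\le t\,(1-d^{-1/5})^{\sigma/2}\le t\left(1-\tfrac\sigma2d^{-1/5}\right),\qquad \beta:=\overline{\sqrt{\phi(u'')}}\le\sqrt{3/2}\;d^{-1/4}\,t\le1 .$$

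The first case gives $N(u')\le\bar u-t$ and $\overline{\sqrt{\phi(u')}}\le1$. Consequently,

$$N(u)\le N(u')+\lambda\,\overline{\phi(u'')}+3\eta\beta\le\bar u-t\left(\tfrac\sigma2d^{-1/5}-8\epsilon d^{-1/4}\right)<\bar u,$$

because $\sigma\ge\epsilon/\log d$ and $d\ge d_0$. ∎

By Lemmas 1 and 2, every position has a dominant symbol. Permuting the symbols separately at each position, we may assume that this symbol is $0$. Then

$$0<s_i:=\mathbb P(X_i\ne0\mid X\in A)<d^{-1/5}.$$

Subadditivity of entropy gives $\log|A|\le n(\log2+d^{-1/5}\log d)\le\frac n2\log d$. Hence $L\ge\frac n2\log d$, and Lemma 1 implies

$$n\epsilon\le2m\epsilon+2\le3\delta d.\tag{7}$$

Let $|x|$ be the number of nonzero symbols in $x$, and let $w=\sum_is_i>0$ be its mean on $A$. Let $D(x,y)$ be the number of positions at which exactly one of $x,y$ is zero. We prove incompatible bounds on
$$\Gamma=\mathbb E\big[D(X,Y)\,\mathbf 1(X,Y\in A)\big].$$

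**Lemma 3.** $\Gamma\ge\epsilon w\Phi_0/12$.

*Proof.* Fix $i$ and write $s=s_i$. By (3) and (4), the pairs with $X_i=Y_i=0$ contribute $\frac adQ(A_0)\le(1-s)\Phi_0$ to $Q(A)$.

Put $u_0=0$ and $u_j=v_j/(2s)$ for $j\ne0$. Then $\bar u=1/2$ and $u_j\le d/2$. As in (6), the pairs with $X_i\neq0$ and $Y_i\ne0$ contribute at most $\Phi_0N(2su)$. By (4), Lemma 2 and $2s\le d^{-1/6}$,

$$N(2su)\le(2s)^{1+\sigma/2}N(u)\le s\,d^{-\sigma/12}=s\,a^{1/12}\le s\,(1-\epsilon/12).$$

Since $Q(A)\ge\Phi_0$, the pairs in which exactly one of $X_i,Y_i$ is zero contribute at least $\epsilon s\Phi_0/12$. It remains to sum over $i$. ∎

**Lemma 4.** $\Gamma\le(6\sqrt{3\delta}+320\delta)\,\epsilon w\Phi_0$.

*Proof.* Let $B=\{x\in A:|x|>1/\epsilon\}$. By Markov's inequality, $\mu(B)\le\epsilon w\alpha$.

*Pairs inside $B$.* Slice $B$ at position $i$. By (3) and (4), $Q(B_j)\le\frac32\Phi_0\,\mu(B_j)/\alpha$. Moreover, $\mu(B_0)\le d\epsilon w\alpha$ and $\sum_{j\ne0}\mu(B_j)\le ds_i\alpha$. By Cauchy–Schwarz, position $i$ contributes

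$$\frac{2\eta}{d^2}\sum_{j\ne0}Q(B_0,B_j)\le\frac{3\eta\Phi_0}{d^2}\sqrt{d\epsilon w}\cdot d\sqrt{s_i}.$$

Now use $\sum_i\sqrt{s_i}\le\sqrt{nw}$ and (7). The total contribution of these pairs to $\Gamma$ is at most
$$3\eta w\Phi_0\sqrt{n\epsilon/d}\le6\sqrt{3\delta}\,\epsilon w\Phi_0 .$$

*The other pairs.* By symmetry, they contribute at most $2d^{-n}a^n\sum_{x\in A}R(x)$, where

$$R(x)=\sum_{y\in\mathcal A^n:\ |y|\le\min(|x|,\,1/\epsilon)}D(x,y)\,\tau^{\rho(x,y)} .$$

Let $r=|x|$. Suppose that $y$ is zero at $k$ of the nonzero positions of $x$, and nonzero at $l$ of the zero positions of $x$. Then $l\le k$, $D(x,y)\le2k$ and $r-k\le1/\epsilon$. Hence

$$R(x)\le\sum_{\substack{1\le k\le r\\ r-k\le1/\epsilon}}2k\binom rk\tau^k\,\big(1+(d-2)\tau\big)^{r-k}\sum_{l\le k}\binom nl\big((d-1)\tau\big)^l .$$

In this range of $k$ we have

$$k\binom rk\le r(r-k+1)^{k-1}\le r\left(\frac2\epsilon\right)^{k-1},\qquad \big(1+(d-2)\tau\big)^{r-k}\le a^{-1/\epsilon}\le4,$$

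and the inner sum is at most $(1+\frac32n\epsilon)^k$. Put $\xi=\tau(1+\frac32n\epsilon)$. By (7) and $\tau\le2\epsilon/d$, we have $\xi\le10\delta\epsilon$. Therefore

$$R(x)\le8r\xi\sum_{k\ge1}(2\xi/\epsilon)^{k-1}\le160\,\delta\epsilon r .$$

So these pairs contribute at most $320\,\delta\epsilon w\,\alpha a^n$. Finally, $\alpha\ge d^{-n}$ gives $\alpha a^n\le\alpha^{1+\sigma}\le\Phi_0$. ∎

Since $6\sqrt{3\delta}+320\delta<0.04<1/12$, Lemmas 3 and 4 contradict each other.

### B.3 A fixed alphabet

Fix $d\ge2$. We show that there is $c_d>0$ such that no bad set exists when $m\epsilon\le c_d$.

If not, there is a sequence of pairs $(m,\epsilon)$ with $m\epsilon\to0$, each having a bad set $A$ of minimal dimension. Asymptotic notation refers to this sequence. Implied constants depend only on $d$, and all estimates are uniform in the position $i$. Since $m\ge1$, we have $\epsilon\to0$. Together with Lemma 1, this gives

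$$\sigma=(1+o(1))\frac{\epsilon}{\log d},\qquad \epsilon(L+1)=o(1),\qquad \frac{\alpha}{\Phi_0}=e^{\psi(L)}=1+o(1).$$

For position $i$, define $g_i:\mathcal A\to\mathbb R$ by $g_i(j)=v_j-1$. Put
$$\gamma=\max_i\|g_i\|_\infty,\qquad \Theta=\sum_i\overline{g_i^2}.$$
By Lemma 1, $\Theta>0$.

**Lemma 5.** $\gamma=o(1)$.

*Proof.* Let $M(p)=\frac1{d-1}\sum_{j\ne k}\min(p_j,p_k)$, where the sum is over ordered pairs. Insert (3) and $Q(A_j,A_k)\le\min(\mu(A_j),\mu(A_k))$ into (5). This gives

$$1\le\frac ad\sum_j\phi(dp_j)+(1+o(1))\,\epsilon M(p).\tag{8}$$

We first show that $p$ stays away from the point masses. Let $s=1-\max_jp_j$, which is positive by Lemma 1. Then $M(p)\le2s$, and by (4) the first term on the right of (8) is at most $1-s+s^{1+\sigma/2}$. Hence, eventually, $s^{\sigma/2}\ge1-3\epsilon$, and so $s\ge d^{-8}$.

Next, that first term equals $\sum_{j:\,p_j>0}p_je^{b_j}$, where $b_j=\Delta(\log(dp_j))-\sigma\log d\le0$. We use the following facts:

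- $e^b\le1+b+b^2$ for $b\le0$;
- $|\Delta(t)|\le\sigma|t|$ and $\Delta(t)\le\Delta'(0)t+\sigma\sqrt\epsilon\,t^2$;
- $\sum_jp_j\log(dp_j)=\log d-\mathcal H(p)\ge0$, and $x\log^2x$ is bounded on $(0,1]$.

They show that the term is at most $1-\sigma\mathcal H(p)+o(\sigma)$. So (8) becomes

$$\frac{\mathcal H(p)}{\log d}-M(p)\le o(1).\tag{9}$$

Consider the simplex of nonincreasing probability vectors. There $M$ is linear, so the left-hand side of (9) is strictly concave. The vertices are the uniform laws on the first $k$ symbols, where its value is $\frac{\log k}{\log d}-\frac{k-1}{d-1}$. This is zero for $k\in\{1,d\}$ and positive otherwise. Thus the left-hand side of (9) is a nonnegative continuous function that vanishes only at the point masses and at the uniform law. Since $s\ge d^{-8}$, compactness shows that $p$ tends to the uniform law, uniformly in $i$. ∎

**Lemma 6.** $L=O(\Theta)$.

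*Proof.* We have $\phi(1)=1$ and $\phi''=O(\sigma)$ on $[1/2,2]$. By (3), (5) and Lemma 5,
$$\eta I_i\le\Phi_0\big(\overline{\phi(v)}-1\big)=O(\sigma)\,\Phi_0\,\overline{g_i^2}.$$
Hence $\sum_iI_i=O(\Theta)\,Q(A)$.

Let $\mathbf 1_A=\sum_Sh_S$ be the orthogonal decomposition, so that $I_i=\sum_{S\ni i}\lambda^{|S|-1}\|h_S\|_2^2$. Sample $S$ with probability $\lambda^{|S|}\|h_S\|_2^2/Q(A)$. Then $\mathbb E|S|=\lambda\sum_iI_i/Q(A)=O(\Theta)$.

Let $Q_1,\lambda_1,\kappa_1$ denote $Q,\lambda,\kappa$ at noise level $1/3$. By Jensen's inequality, (1), and $Q(A)\ge\alpha^{1+\sigma}$,

$$\lambda_1^{\mathbb E|S|}\le\mathbb E\,(\lambda_1/\lambda)^{|S|}=\frac{Q_1(A)}{Q(A)}\le e^{-(\kappa_1-\sigma)L}.$$

Here $\lambda_1\in(0,1)$ and $\kappa_1>0$ are fixed, while $\sigma\to0$. The claim follows. ∎

We now derive the contradiction. Write $\mathbb P_A$ and $\mathbb E_A$ for conditioning on $X\in A$, and let $\mathcal E=\{Y\notin A\}$. Since $A$ is bad, Lemma 6 gives

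$$\mathbb P_A(\mathcal E)\le1-e^{-\psi(L)}\le\sigma L=O(\epsilon\Theta).\tag{10}$$

Define $Z(x)=\sum_ig_i(x_i)$ and $W=\lambda Z(X)-Z(Y)$. Then $\mathbb E_AZ(X)=\Theta$ and $\mathbb E[W\mid X]=0$. The pair $(X,Y)$ is exchangeable, so $Z(X)-Z(Y)$ integrates to zero over $\{X,Y\in A\}$. It follows that

$$\eta\Theta=\mathbb E_A[Z(X)-Z(Y)]=\eta\,\mathbb E_A[Z(X)\mathbf 1_{\mathcal E}]+\mathbb E_A[W\mathbf 1_{\mathcal E}].\tag{11}$$

Consider the first term. Since $\sum_i\|g_i\|_\infty^2\le d\Theta$, Hoeffding's inequality gives $\mathbb E\exp(Z(X)^2/(6d\Theta))\le2$. By Jensen's inequality,

$$\Theta^2\le\mathbb E_AZ(X)^2\le6d\,\Theta\log(2/\alpha)=O(\Theta(L+1)).$$

In particular, $\epsilon\Theta=O(\epsilon(L+1))=o(1)$. By (10) and Cauchy–Schwarz,
$$\big|\mathbb E_A[Z(X)\mathbf 1_{\mathcal E}]\big|=O\big(\Theta\sqrt{\epsilon(L+1)}\big)=o(\Theta).$$

Now consider the second term. Given $X$, the variable $W$ is a sum of independent centered terms. The $i$-th term is bounded by $2\gamma$ and has variance at most $4\epsilon\|g_i\|_\infty^2$. Therefore

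$$\mathbb E[W^4\mid X]\le3(4d\epsilon\Theta)^2+16\gamma^2d\epsilon\Theta=o(\epsilon\Theta).$$

By (10) and Hölder's inequality,
$$\big|\mathbb E_A[W\mathbf 1_{\mathcal E}]\big|\le(\mathbb E_AW^4)^{1/4}\,\mathbb P_A(\mathcal E)^{3/4}=o(\epsilon\Theta).$$

Thus (11) reads $\eta\Theta=o(\epsilon\Theta)$. This is impossible, because $\eta\ge\epsilon$ and $\Theta>0$. So $c_d$ exists.

Theorem 2 follows with $c=\min\big(\delta,\ \min_{2\le d<d_0}c_d/d\big)$. ∎

## Appendix C. Optimality of compositional communication

If $H$ is affine, $J$ is a strictly decreasing function of $\sum_i\mathrm{acc}_i$. The same holds for $K=2$ and any strictly increasing $H$, because every language then satisfies

$$\mathbb P(\rho(f,f')=0)=a^{2m},\qquad \mathbb P(\rho(f,f')\le1)=\mathrm{acc}_1+\mathrm{acc}_2-a^{2m}.\tag{12}$$

In both cases, minimizing $J$ is equivalent to maximizing $\sum_i\mathrm{acc}_i$.

Let $n=mK$ and $q=d^m$. For $\omega\in\mathcal F_i$, call $A_{i,\omega}=\ell(\{f:f_i=\omega\})$ a *fiber* of feature $i$. Every fiber has density $1/q$, and $\mathrm{acc}_i=\sum_\omega Q(A_{i,\omega})$.

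*Proof of Theorem 1.* By Theorem 2, $\mathrm{acc}_i\le a^m$, with equality exactly when all fibers of feature $i$ are subcubes. Compositional languages have this property for every $i$.

Conversely, suppose that all fibers are subcubes. Let $B_i(x)$ be the set of $m$ positions that are fixed in the fiber of feature $i$ containing $x$. The $K$ fibers containing $x$ intersect only in $x$. So the sets $B_i(x)$ cover all $mK$ positions, and hence partition them.

Let $y$ differ from $x$ at a single position, belonging to $B_i(x)$. For $k\ne i$, the messages $x$ and $y$ lie in the same fiber of feature $k$, so $B_k(y)=B_k(x)$. Then also $B_i(y)=B_i(x)$. Therefore the partition does not depend on $x$, and $\ell$ is compositional. ∎

*Proof of Proposition 4.* Let $V_i$ be the space of mean-zero functions on $\mathcal A^n$ that are constant on the fibers of feature $i$. The features are independent, so these spaces are orthogonal. Let $P$ be the orthogonal projection onto their sum. Let $\Pi_k$ be the projection onto the components with $|S|=k$, and put $t_k=\operatorname{tr}(P\Pi_k)\ge0$.

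The functions $\sqrt q\,\mathbf 1_{A_{i,\omega}}$ form an orthonormal basis of the span of $V_i$ and the constants. Hence

$$q\sum_i\mathrm{acc}_i=K+\sum_{k\ge1}\lambda^kt_k,\qquad \sum_{k\ge1}t_k=K(q-1),\qquad t_1\le\operatorname{tr}\Pi_1=n(d-1).$$

We claim that $t_1=n(d-1)$ if and only if $\ell$ is compositional. Equality means that every indicator $\mathbf 1(x_l=j)$ is a sum of functions of single features. This clearly holds for compositional languages.

For the converse, note that a sum of independent variables with two nonconstant summands takes at least three values. So each such indicator depends on one feature. For a fixed position, the indicators belong to disjoint events of positive probability. These cannot be independent, so they depend on the same feature. A feature with $d^m$ values can determine at most $m$ positions, so each determines exactly $m$. This proves the claim.

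Let $m=2$. Since $0<\lambda<1$,
$$\sum_{k\ge1}\lambda^kt_k\le(\lambda-\lambda^2)\,t_1+\lambda^2K(q-1).$$
Compositional languages attain equality here, and they are the only maximizers of the right-hand side.

For general $m$, there are finitely many languages, and $\lambda\to0$ as $\epsilon\to1-1/d$. For small enough $\lambda$, every optimal language must therefore maximize $t_1$, and so is compositional. All compositional languages have the same loss, which finishes the proof. ∎

## Appendix D. A better non-compositional language

Assume that $\epsilon\le1/3$ and $m\epsilon\ge Cd$. Put $q=d^m$, $b=2^{33}$ and $r=\lfloor m/(bd)\rfloor$. Then
$$bdr\le m\le2bdr,\qquad \epsilon r\ge\frac{m\epsilon}{Cd}\ge1 .$$
We first find one set that is more stable than a subcube. We then turn it into a language.

**Lemma 7.** *There is a nonempty $A\subseteq\mathcal A^{2m}$ with $|A|\le q/8$ and $\mathrm{stab}(A)\ge e^{7\epsilon r}a^m$.*

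*Proof.* Let $m'=m+42r\le2m$. Let $A$ consist of the strings with exactly $r$ nonzero symbols among the first $m'$ positions. Since $\binom{m'}r\le(2em/r)^r\le(4ebd)^r$, we have
$$8\binom{m'}r(d-1)^r\le(2^{40}d^2)^r\le d^{42r}.$$
Hence $\mu(A)\le d^{-m}/8$, that is, $|A|\le q/8$.

Let $k=\lceil3\epsilon r\rceil$, so that $3\epsilon r\le k\le\min(r,4\epsilon r)$. A string stays in $A$ if, among the first $m'$ positions, the channel turns $k$ nonzero symbols into zeros, turns $k$ zeros into nonzero symbols, and changes nothing else. Therefore

$$\mathrm{stab}(A)\ge a^{m'}\binom rk\binom mk\big((d-1)\tau^2\big)^k\ge a^{m'}\left(\frac{rm\epsilon^2}{k^2d}\right)^k\ge a^{m'}\left(\frac b{16}\right)^k\ge a^{m'}\,2^{87\epsilon r}.$$

It remains to note that $a^{42r}\ge e^{-52.5\epsilon r}\ge2^{-76\epsilon r}$ and $2^{11}>e^7$. ∎

**Lemma 8.** *Let $A\subseteq\mathcal A^{2m}$ be nonempty with $|A|\le q/8$. Then there is a language with two features such that $\mathrm{acc}_1,\mathrm{acc}_2\ge\mathrm{stab}(A)/30$.*

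*Proof.* Write $s=\mathrm{stab}(A)$. Order the vectors $z\in\mathbb Z_d^{2m}$ uniformly at random, and assign each string $x$ to the first $z$ for which $x\in A+z$. This partitions the strings into *cells*, each contained in a translate of $A$. Two strings $x,y$ share a cell with probability

$$\frac{|(x-A)\cap(y-A)|}{|(x-A)\cup(y-A)|}\ge\frac{|(x-A)\cap(y-A)|}{2|A|}.$$

The channel commutes with translations, so $\mathbb E|(X-A)\cap(Y-A)|=d^{2m}Q(A)=|A|s$. We can therefore fix an order for which the cells $E$ satisfy $\sum_EQ(E)\ge s/2$.

Call $Q(E)$ the *value* of $E$. Each cell has value at most $Q(A)\le s/(8q)\le s/10$. So the cells can be split into two groups, each of total value at least $s/5$.

Within each group, pack whole cells into bins holding at most $q/2$ strings, opening a new bin only when the next cell does not fit. Every bin except the last then holds more than $3q/8$ strings, so a group needs at most $3q$ bins. Keep the $\lceil q/2\rceil$ bins of largest total value in each group, or all of them if there are fewer. Each group retains value at least $s/30$.

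Choose $\mathcal F_2'\subset\mathcal F_2$ of size $\lfloor q/2\rfloor$. Define the decoder $\ell^{-1}$ as follows:

- Map the kept bins of the first group injectively into distinct sets $\{\omega\}\times\mathcal F_2'$, where $\omega\in\mathcal F_1$.
- Map the kept bins of the second group injectively into distinct sets $\mathcal F_1\times\{\omega\}$, where $\omega\in\mathcal F_2\setminus\mathcal F_2'$.
- Extend the resulting injection arbitrarily to a bijection $\mathcal A^{2m}\to\mathcal F_1\times\mathcal F_2$.

If the sent and received strings lie in the same kept cell of group $i$, then feature $i$ is decoded correctly. This happens with probability at least $s/30$. ∎

*Proof of Theorem 3.* By Lemmas 7 and 8 and $\epsilon r\ge1$, there is a language $\ell_2$ with two features such that

$$\mathrm{acc}_1,\ \mathrm{acc}_2\ \ge\ \frac{e^{7\epsilon r}}{30}\,a^m\ \ge\ e^{\epsilon r}a^m\ \ge\ e^{m\epsilon/(Cd)}a^m .$$

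By (12), $\ell_2$ has strictly smaller loss than a compositional language, for every strictly increasing $H$.

For general $K$, start from a compositional language. Re-encode the pairs of features $(1,2),(3,4),\dots$ by $\ell_2$, one pair at a time, each on its own $2m$ positions. At each step, the number $T$ of errors in the other features is independent of the current pair, and $t\mapsto\mathbb E\,H(t+T)$ is strictly increasing. So each step strictly decreases $J$. The final language has the stated accuracies.

For the upper bound, let $d\ge3$. Applying (1) to the fibers and using (2), we get

$$\mathrm{acc}_i\le d^{-m\kappa}\le\left(\frac{a}{1-\epsilon/(d-1)}\right)^m\le e^{3m\epsilon/d}a^m .$$

For $d=2$ the bound is trivial, because $e^{3\epsilon/2}a\ge1$. ∎
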